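# HOW HARD IS THE LINE SEARCH? THE SAMPLE COMPLEXITY OF MIXING POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental policy improvement mixes the current policy with a candidate and chooses the weight by a line search. We ask what it costs to find the best weight. With $n$ states, horizon $H$ and small accuracy $\varepsilon$, the answer is $H\sqrt{\min(n,H)}/\varepsilon^2$ simulator calls, up to logarithms, compared with $Hn/\varepsilon^2$ for solving the MDP. For long horizons, no method that only evaluates the performance obtains this saving. The saving is also special to the line. With $k\ge2$ candidates the cost is $H\min(n,H^{k/2})/\varepsilon^2$, up to logarithms, so tuning two weights can be as hard as solving the whole MDP.

## 1. Introduction

A greedy policy update can do harm when the greedy policy is only approximate. The remedy proposed in [1], and developed into conservative policy iteration in [2], is to move from $\pi$ to $(1-\alpha)\pi+\alpha\pi'$. The algorithm outlined in [1] chooses $\alpha$ by a line search on a performance measure $\omega$, while the analysis settles for one small, safe value. We study the search itself.

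Earlier work has assumed an exact line search [3], shown that the value of a mixture is nonlinear and need not be concave [4, 5], and proved that optimizing over many base policies is NP-hard [6]. To our knowledge, the sample complexity has not been determined for any fixed number of base policies. The natural benchmark is to solve the MDP. For a constant number of actions and values in $[0,1]$, this takes $\tilde\Theta(Hn/\varepsilon^2)$ simulator calls, where $H=1/(1-\gamma)$ [7, 8].

Let $N_k$ be the minimax expected number of calls needed to find an $\varepsilon$-best mixture of the current policy and $k$ candidates. Define

$$\Lambda_1=\min\Big\{n,\sqrt{n\log(1+H/n)}\Big\},\qquad \Lambda_k=\min\{n,H^{k/2}\}\quad(k\ge2).$$

Put $\Lambda_k^-=\Lambda_k$, except that $\Lambda_2^-=\min\{n/\log^4n,\,H\}$. All implied constants depend only on $k$.

**Theorem 1.1.** *Let $n$ and $H$ exceed a constant depending on $k$, and let $\varepsilon\le1/40$. Then*

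$$\Omega\Big(\frac{H\Lambda_k^-}{\varepsilon^2}\Big)\le N_k\le O\Big(\frac{H\Lambda_k}{\varepsilon^2}\log\frac H\varepsilon\Big).$$

*In the case $k=1$ and $n<H$, the upper bound assumes $\varepsilon\le n^{-1/4}$. The lower bound holds with a uniform start distribution and, for $k=1$, with a greedy candidate.*

For example, take $H=n$ and ignore logarithms. A line search then costs the equivalent of $\sqrt n/\varepsilon^2$ rollouts. A search over a triangle costs $n/\varepsilon^2$, as much as choosing the best base policy separately at every state.

Our analysis views an MDP under a mixture as a finite automaton reading independent draws from the weights. Leighton and Rivest [9] showed that an $n$-state automaton can estimate the bias of a coin only to within about $n^{-1/2}$. Jain and Tyagi [10] extended this to multiplicative accuracy using exponential families. Our bound for the line adapts their argument to discounted occupancies. For two or more candidates we show that this square-root loss disappears, by an automaton that computes the digits of the weights from least to most significant. The link to sample complexity is the coverability coefficient of [11]. The use of overlapping occupancies to evaluate many policies at once appears in [12].

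We proceed as follows:

- Section 2 states the model.
- Section 3 shows why an ordinary line search is too expensive.
- Section 4 bounds how far the occupancy can move as the weights vary.
- Section 5 gives two search algorithms.
- Section 6 constructs the matching examples.

## 2. Preliminaries

The MDP has $n$ states, possibly random rewards in $[0,1]$, a discount $\gamma\ge1/2$, and a known start distribution $\mu_e$. We are given stationary policies $\pi_0,\dots,\pi_k$. For a probability vector $\alpha$, let $\pi_\alpha=\sum_i\alpha_i\pi_i$. We call following $\pi_i$ for one step *action $i$*. Thus $\pi_\alpha$ draws its actions independently from $\alpha$. When $k=1$, we identify $\alpha$ with $\alpha_1$ and write $\theta=\log(\alpha/(1-\alpha))$.

A *call* to the simulator takes a pair $(s,i)$ and returns a reward and a next state. A *rollout* starts from $\mu_e$ and stops after each call with probability $1/H$, so its length $T$ is geometric with mean $H$. Its *payoff* is the last reward. Let $\nu_\alpha$ be the law of the last pair $(s,i)$. The normalized performance measure is the expected payoff,

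$$\omega(\alpha)=\sum_{s,i}\nu_\alpha(s,i)\,r(s,i),$$

where $r$ is the mean reward. A search algorithm must return, in every MDP and with probability at least $3/4$, an $\alpha$ with $\omega(\alpha)\ge\max\omega-\varepsilon$.

Coupling the actions of two rollouts gives $|\omega(\alpha)-\omega(\beta)|\le H\|\alpha-\beta\|_1$. Hence there is a fixed grid $G$ of weights, with $\log|G|=O(\log(H/\varepsilon))$, that contains an $\varepsilon/2$-optimal point for every MDP. It therefore suffices to estimate $\omega$ to within $\varepsilon/4$ on $G$.

The lower bounds use a standard consequence of the chain rule and Pinsker's inequality (see [13, Lemma 1]).

**Lemma 2.1.** *Suppose an algorithm makes finitely many queries in expectation in each of two environments. Suppose some event about its output has probability at most $1/4$ in the first and at least $3/4$ in the second. Sum, over its queries, the KL divergence from the first environment's answer law to the second's. The expectation of this sum in the first environment is at least $1/2$.*

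We will also use $\mathrm{kl}(\frac12,\frac12+e)=-\frac12\log(1-4e^2)\le4e^2$ for $|e|\le1/4$.

## 3. The Problems with Ordinary Line Search

We want answers to three questions:

(1) How many times can $\omega$ rise and fall along the line?

(2) How many samples are needed to locate the highest peak?

(3) What changes when several candidates are mixed at once?

### 3.1. What is wrong with evaluating $\omega$ point by point?

An ordinary line search picks a value of $\alpha$, runs a rollout, and sees only its payoff. We allow any adaptive choice of points.

**Theorem 3.1.** *For sufficiently large $n$ and $H$, and $\varepsilon\le1/40$, every ordinary line search needs $\Omega(\min\{n,\sqrt H\}/\varepsilon^2)$ rollouts in expectation on some MDP and start distribution.*

When $H\ge n^2$, this is the cost of solving the MDP, up to logarithms. The cause is that a peak can have width of order $1/n$.

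*Proof.* Let $K=\lfloor\min\{n/4,\sqrt{H/120}\}\rfloor$. For $1\le j\le K/6$, let $\theta_j=6j/K$ and let $a_j$ be the corresponding weight.

Consider a walk that starts at $0$ and ends at $\pm K$. Action 1 moves it up with probability $1-a_j$, and action 0 moves it down with probability $a_j$. Otherwise it stays put. The ratio of up to down probabilities is $e^{\theta-\theta_j}$, so it ends at $+K$ with probability $u=1/(1+e^{-K(\theta-\theta_j)})$.

MDP $j$ runs two such walks in succession, starting at the origin of the first. It enters an absorbing target if the first ends at $+K$ and the second at $-K$, and an absorbing sink otherwise. This uses $4K$ states. Rewards are Bernoulli, with mean $\frac12+10\varepsilon$ at the target and $\frac12$ elsewhere. Thus $\omega=\frac12+10\varepsilon h_j$, where the probability $h_j$ that a rollout reaches the target satisfies

$$h_j(\theta)\le u(1-u)\le e^{-K|\theta-\theta_j|}.$$

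At $\theta_j$, the two walks take $K^2/(a_j(1-a_j))\le6K^2\le H/20$ steps in expectation. So $h_j(\theta_j)\ge\frac14-\frac1{20}=\frac15$. An $\varepsilon$-optimal answer must have $h_j\ge1/10$, and hence $|\theta-\theta_j|<3/K$. These events are disjoint.

Now run the search in an MDP whose rewards are all fair coins. At most three of the events have probability above $1/4$, and Lemma 2.1 applies to each of the others. One rollout contributes at most $400\varepsilon^2\sum_jh_j^2\le1200\varepsilon^2$ to the divergences summed over $j$. The expected number of rollouts is therefore at least $(\lfloor K/6\rfloor-3)/(2400\varepsilon^2)$. □

## 4. The Shape of the Performance Measure

Although a peak can be very narrow, an MDP cannot have many tall, narrow peaks. Define the *coverability* of the mixtures, as in [11], by

$$C=\sum_{s,i}\max_\alpha\nu_\alpha(s,i).$$

**Theorem 4.1.** *In every MDP, $C=O(\Lambda_k)$. When $k=1$, the total variation of $\omega$ on $[0,1]$ is also $O(\Lambda_1)$.*

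This answers question 1, since section 6 shows that the bound is attained. The largest number of peaks of constant height has order $n$ for $n\le\log H$, order $\sqrt{n\log(1+H/n)}$ for $\log H\le n\le H$, and order $\sqrt H$ for $n\ge H$.

We need one lemma for the horizon and one for the states. For a word $w$ of actions, let $\alpha^w$ be its probability under $\alpha$. Let $q(w)$ be the mean of $\alpha^w$ when $\alpha$ is drawn from the Dirichlet$(\frac12,\dots,\frac12)$ distribution.

**Lemma 4.2** (Krichevsky and Trofimov [14]). *There is a constant $c_k$ such that $\alpha^w\le c_k\,t^{k/2}q(w)$ for every $\alpha$ and every word $w$ of length $t\ge1$.*

For $k=1$, let $\sigma\in\{0,1\}^n$ be a choice of one action at each state. Write $|\sigma|$ for its number of ones, $P_\sigma$ for its transition matrix, and $\nu_\sigma$ for the law of the last pair of its rollout.

**Lemma 4.3.** *Let $k=1$ and $0<\alpha<1$. Then $\nu_\alpha=E_\theta[\nu_\sigma]$, where $\sigma$ has probability proportional to $\det(I-\gamma P_\sigma)\,e^{\theta|\sigma|}$.*

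*Proof.* Write $D_\sigma=\det(I-\gamma P_\sigma)$, and define $D_\alpha$ likewise. These determinants are positive, because they equal 1 at $\gamma=0$ and never vanish for $0\le\gamma<1$.

The state marginal $d_\alpha$ of $\nu_\alpha$ solves $d_\alpha^\top(I-\gamma P_\alpha)=(1-\gamma)\mu_e^\top$. By Cramer's rule, $D_\alpha d_\alpha(s)$ is the determinant of $I-\gamma P_\alpha$ with row $s$ replaced by $(1-\gamma)\mu_e^\top$. Expand this determinant linearly in each of the other rows, and multiply by the probability of action $i$. This gives

$$D_\alpha\,\nu_\alpha(s,i)=\sum_\sigma\alpha^{|\sigma|}(1-\alpha)^{n-|\sigma|}D_\sigma\,\nu_\sigma(s,i).$$

Summing over $(s,i)$ shows that the weights on the right add up to $D_\alpha$. □

*Proof (of Theorem 4.1).* Clearly $C\le(k+1)n$. Let $Q$ be the law of a rollout whose weights are drawn once from the Dirichlet distribution. The likelihood ratio of a rollout under $\pi_\alpha$ to one under $Q$ is

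$$W_\alpha=\alpha^w/q(w)\le c_kT^{k/2},\tag{4.1}$$

where $w$ is its word of actions. Hence $\nu_\alpha(s,i)\le c_kE_Q[T^{k/2};\text{ the last pair is }(s,i)]$. Summing gives $C\le c_kE\,T^{k/2}=O(H^{k/2})$. This settles $k\ge2$.

For $k=1$ we bound the length $\ell=\int\|\partial_\theta\nu_\alpha\|_1\,d\theta$. Let $\psi(\theta)=E_\theta|\sigma|\in[0,n]$, so that $\psi'=\mathrm{Var}_\theta|\sigma|$. By Lemma 4.3,

$$\|\partial_\theta\nu_\alpha\|_1=\big\|E_\theta[(|\sigma|-\psi)\,\nu_\sigma]\big\|_1\le\sqrt{\psi'(\theta)}.\tag{4.2}$$

We can also differentiate the law of a rollout term by term, since $T$ has a geometric tail. With actions $i_1,\dots,i_T$, its score is $\sum_{t\le T}(i_t-\alpha)$, which has second moment $H\alpha(1-\alpha)$. Therefore

$$\|\partial_\theta\nu_\alpha\|_1\le\sqrt{H\alpha(1-\alpha)}\le\sqrt H\,e^{-|\theta|/2}.\tag{4.3}$$

Use (4.2) and Cauchy–Schwarz on $[-\theta_0,\theta_0]$, and (4.3) outside it. Then

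$$\ell\le\sqrt{2\theta_0n}+4\sqrt H\,e^{-\theta_0/2}.$$

The choice $\theta_0=\max\{0,\log(H/n)\}$ gives $\ell=O(\sqrt{n\log(1+H/n)})$. We have $C\le1+\ell$, and the total variation of $\omega$ is at most $\ell$.

Finally, the proof of Lemma 4.3 shows that $\omega$ is a ratio of polynomials of degree at most $n$. If it is not constant, it takes each value in $[0,1]$ at most $n$ times. So its total variation is also at most $n$. □

## 5. Two Search Algorithms

We turn to question 2. The first algorithm suits large state spaces, and the second suits long horizons.

### 5.1. What if there are many states?

Run rollouts from $Q$, drawing fresh Dirichlet weights for each, and reweight the same payoffs for every point of $G$. This needs only restarts from $\mu_e$ and never looks at a state.

**Theorem 5.1.** *The search can be done with $O(H^{1+k/2}\varepsilon^{-2}\log(H/\varepsilon))$ calls in expectation, for any number of states.*

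*Proof.* If $Y$ is the payoff, then $E_Q[W_\alpha Y]=\omega(\alpha)$. By (4.1),

$$E_Q[W_\alpha^2Y^2]\le E_{\pi_\alpha}[W_\alpha]\le c_kE\,T^{k/2}=O(H^{k/2}).$$

By Chebyshev's inequality, an average over $O(H^{k/2}/\varepsilon^2)$ rollouts is within $\varepsilon/4$ of $\omega(\alpha)$ with probability at least $3/4$. The median of $O(\log|G|)$ independent averages fails with probability at most $1/(4|G|)$. A union bound over $G$ finishes the proof. □

### 5.2. What if the horizon is long?

Here we reuse transitions, with the queue device of [15]. For each pair $x=(s,i)$, keep a list of simulator outputs, initially empty. For each $\alpha\in G$:

(1) Rewind every list to its beginning.

(2) Simulate $m=\lceil8\varepsilon^{-2}\log(8|G|)\rceil$ rollouts of $\pi_\alpha$. At each visit to $x$, read the next entry of its list. Call the simulator to extend the list only when it runs out.

(3) Record the average payoff.

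Return the point with the largest average.

**Theorem 5.2.** *This algorithm succeeds with probability at least $3/4$. Its expected number of calls is at most*

$$3H\big(mC+(k+1)\,n\log|G|\big).$$

The algorithm pays for the coverability of the MDP at hand without having to know it. It escapes Theorem 3.1 because it sees the states.

*Proof.* For a fixed $\alpha$, no entry is read twice, so the $m$ rollouts are independent and have the correct law. Hoeffding's inequality and a union bound give accuracy $\varepsilon/4$ on all of $G$ with probability at least $3/4$.

Let $V$ be the number of visits to $x$ in one rollout. By the Markov property, $\Pr(V\ge j)=h\rho^{j-1}$ for some $h$ and some $\rho\le\gamma$. Also $h/(1-\rho)=EV=H\nu_\alpha(x)$. Define $\lambda$ by $e^\lambda=1+1/(2H)$. Then $\lambda\ge1/(3H)$ and $1-\rho e^\lambda\ge(1-\rho)/2$, so

$$Ee^{\lambda V}=1+\frac{(e^\lambda-1)h}{1-\rho e^\lambda}\le1+\nu_\alpha(x).$$

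Let $U_\alpha(x)$ be the number of entries of list $x$ read for the point $\alpha$. It follows that $Ee^{\lambda U_\alpha(x)}\le e^{m\nu_\alpha(x)}$. The final length of the list is $\max_{\alpha\in G}U_\alpha(x)$, and Jensen's inequality gives

$$E\max_{\alpha\in G}U_\alpha(x)\le\frac1\lambda\log\sum_{\alpha\in G}Ee^{\lambda U_\alpha(x)}\le3H\Big(m\max_\alpha\nu_\alpha(x)+\log|G|\Big).$$

Now sum over $x$. □

The upper bound of Theorem 1.1 follows. For $k\ge2$, use the cheaper of the two algorithms. For $k=1$ and $n\ge H$, use Theorem 5.1, since $\Lambda_1=\Theta(\sqrt H)$. For $k=1$ and $n<H$, use Theorems 5.2 and 4.1. In that case $\Lambda_1=\Omega(\sqrt n)$, so $\varepsilon\le n^{-1/4}$ implies $n=O(\Lambda_1/\varepsilon^2)$.

## 6. Can We Do Better?

**Theorem 6.1.** *Let $n$ and $H$ exceed a constant depending on $k$. For some $M=\Omega(\Lambda_k^-)$, the following hold with uniform $\mu_e$.*

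*(a) Some MDP has $C\ge0.8M$.*

*(b) There are $M$ weights such that, for any subset of them, some MDP has $\omega\ge0.8$ on the subset and $\omega\le0.2$ on the rest.*

*(c) For $\varepsilon\le1/40$, every search algorithm makes at least $MH/(1600\varepsilon^2)$ calls in expectation on some MDP, even if the rewards are known.*

*When $k=1$, the candidate $\pi_1$ is greedy with respect to $\pi_0$ in all these MDPs.*

Taking alternate weights in (b) gives a line with $\Omega(\Lambda_1)$ peaks.

The examples are MDPs that work out which weights the agent is using. A *sorter* is a probabilistic automaton that reads actions and leaves through one of $M$ exits. It comes with weights $\alpha^1,\dots,\alpha^M$ such that, under $\alpha^j$, it takes exit $j$ with probability at least $0.9$. Its *size* is its number of states. Its *time* is the largest expected number of steps under any $\alpha^j$.

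**Lemma 6.2.** *For sufficiently large $n$ and $H$, there is a sorter with $M=\Omega(\Lambda_k^-)$ exits such that*

$$\text{size}+M+2\le n/100,\qquad\text{time}+1\le H/100.$$

*When $k=1$, it can exit only on action 1.*

We prove the lemma in the next three subsections, and then the theorem.

### 6.1. A fast counter

Our building block is the counter of Samaniego [16], also used in [9]. We run it in stages of doubling size, which avoids a logarithmic factor in its running time.

**Lemma 6.3.** *Let $N\ge2$ be a power of two. There is an automaton with at most $3N$ states which, given independent Bernoulli$(p)$ bits, halts after at most $4N$ bits in expectation. Its last state determines a number $x$ with $E(x-p)^2\le1/N$.*

*Proof.* There are stages $K=2,4,\dots,N$. In stage $K$ the automaton holds $x\in\{0,1/K,\dots,1\}$. Initially $x=1/2$.

At each bit, with probability $\beta=1/(2K)$, it ends the stage and keeps $x$. Otherwise it makes an update: a one raises $x$ by $1/K$ with probability $1-x$, and a zero lowers $x$ by $1/K$ with probability $x$. There are $\sum_K(K+1)\le3N$ states, and the expected number of bits is $\sum_K2K\le4N$.

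An update has drift $(p-x)/K$ and size at most $1/K$. So it turns a mean squared error $v$ into at most $(1-2/K)v+1/K^2$. The number $U$ of updates in the stage is independent of the updates themselves, and

$$E(1-2/K)^U=\frac{\beta}{1-(1-\beta)(1-2/K)}\le\frac14.$$

A stage entered with error $v\le2/K$ therefore ends with error at most $v/4+1/(2K)\le1/K$. The claim follows by induction. □

### 6.2. One candidate

The sorter first finds the order of magnitude of the odds $z=\alpha/(1-\alpha)$, and then runs a counter tuned to it. Let $b_l=10^{-4l}$ for $l=1,\dots,L$.

There are $L$ detector states, and the sorter starts in the first. In detector $l$, action 1 starts counter $l$. Action 0 advances to detector $l+1$ with probability $b_l/100$ if $l<L$, and otherwise changes nothing.

Suppose $z\in[b_l/2,2b_l]$. The probability of starting an earlier counter is at most $\sum_{l'<l}100z/b_{l'}\le200/9999$. The probability of passing detector $l$ is at most $b_l/(100z)\le0.02$. So counter $l$ is started with probability at least $0.95$.

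Counter $l$ is a copy of the automaton of Lemma 6.3. It reads action 1 as a one. It reads action 0 as a zero with probability $b_l$, and otherwise ignores it. Its bits thus have mean $p=z/(z+b_l)$, which ranges over $[1/3,2/3]$ for the odds above.

For each $l$, we take the weights at which $p=\frac13+10j/\sqrt N$, for integers $0\le j\le\sqrt N/30$. The sorter rounds $x$ to the nearest of these values. By Chebyshev's inequality, this is wrong with probability at most $0.04$. It then waits for one more action 1 and takes the corresponding exit. The total error is below $0.1$.

Each bit, in any counter, takes at most $1/\alpha\le3\cdot10^{4L}$ steps in expectation. The same bound holds for the detectors together and for the final wait. Hence

$$L\sqrt N/30\le M\le LN,\qquad\text{size}\le5LN,\qquad\text{time}\le15N\,10^{4L}.$$

It remains to choose $L$ and $N$. Put $n'=cn$ and $H'=cH$ for a small absolute constant $c$. The budgets of Lemma 6.2 are met if $LN\le n'$ and $N\,10^{4L}\le H'$.

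- If $H<10^4n$, take $L=1$ and the largest power of two $N\le H'/10^4$. Then $M=\Omega(\sqrt H)=\Omega(\Lambda_1)$.
- Otherwise, take $L=\lfloor\min\{n'/2,\frac14\log_{10}(H/n)\}\rfloor$ and the largest power of two $N\le n'/L$. Then $M=\Omega(\sqrt{nL})=\Omega(\Lambda_1)$.

This proves Lemma 6.2 for $k=1$.

### 6.3. Why is a second candidate so costly?

We now reach question 3. Finding $m$ binary digits of one weight takes about $4^m$ states. Finding one weight and remembering it while finding a second takes about $8^m$ states for $4^m$ exits, which is too many.

Instead we find the *least* significant digits first. Each move to a coarser digit shrinks the counter by a factor of four. This frees exactly the two bits needed to store one more digit of each of two weights.

Let $k\ge2$. For $p\in[0,1]^k$, use the weights $\alpha_i=p_i/k$ for $1\le i\le k$, with the remaining mass on action 0. Put $u_t=\min\{t,m+1-t\}$. Let $K_t$ be the least power of two that is at least $B\,4^tu_t^3$, where $B=(420k^2)^2$. For $t=m,m-1,\dots,1$, and for each $i=1,\dots,k$, the sorter does the following:

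(1) Run a fresh counter with parameter $K_t$ on the bits $\mathbf 1[\text{action}=i]$, obtaining $x$.

(2) Store the bit $\lfloor2^tkx\rfloor\bmod2$ as digit $t$ of $p_i$, and forget $x$.

At the end, the stored digits name one of the $2^{km}$ dyadic cubes of side $2^{-m}$.

*Errors.* Let $\delta$ be the distance from $p_i$ to the nearest multiple of $2^{-t}$. Digit $t$ can be wrong only if $|kx-p_i|\ge\delta$. This has probability at most $\min\{1,k^2/(K_t\delta^2)\}$. For uniformly random $p$, the distance $\delta$ is uniform on $[0,2^{-t-1}]$. So the average probability of a wrong digit is at most

$$2^{t+1}\int_0^\infty\min\Big\{1,\frac{k^2}{K_t\delta^2}\Big\}\,d\delta=\frac{4k\,2^t}{\sqrt{K_t}}\le\frac{4k}{\sqrt B\,u_t^{3/2}}.$$

Since $\sum_tu_t^{-3/2}\le2\zeta(3/2)<5.25$, the sum over all digits is at most $21k^2/\sqrt B=1/20$. By Markov's inequality, at least half of the cubes have average error at most $0.1$. Each such cube contains a point with error at most $0.1$.

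Keep $M=2^{km-1}$ of these cubes as exits, with those points as their weights. Send every other outcome to exit 1.

*Size and time.* At most $k(m-t+1)$ bits are stored while digit $t$ is computed. The size is therefore at most

$$\sum_{t=1}^m3kK_t\,2^{k(m-t+1)}=O\Big(2^{km}\sum_{t=1}^m2^{-(k-2)t}\,t^3\Big).$$

This is $O(2^{km})$ for $k\ge3$ and $O(4^mm^4)$ for $k=2$. The time is at most

$$4k\sum_{t=1}^mK_t=O\Big(\sum_{t=1}^m4^t(m+1-t)^3\Big)=O(4^m).$$

Take the largest $m$ with $2^{km}\le c\Lambda_k^-$, for a small constant $c$ depending on $k$. Both budgets are then met, which completes the proof of Lemma 6.2. □

### 6.4. From sorters to hard problems

*Proof (of Theorem 6.1).* Let $\pi_i$ always play action $i$. The MDP contains the sorter, a target state $y_j$ at each exit, and two absorbing states $g$ and $b$. The remaining states, at least $99\%$ of the total, lead to the sorter's initial state.

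Let $h_j(\alpha)$ be the probability that a rollout reaches $y_j$. No target will lead to another, so $\sum_jh_j(\alpha)\le1$. Subtracting the chances of a different start and of stopping early gives

$$h_j(\alpha^j)\ge0.9-0.01-\frac{\text{time}+1}{H}\ge0.8.\tag{6.1}$$

For (a) and (b), make the targets absorbing. Then (6.1) gives $C\ge0.8M$. Giving reward 1 to the targets of the chosen subset, and 0 to every other state, proves (b).

For (c), give reward 1 to $g$, reward 0 to $b$, and reward $1/2$ to every other state. Under any action, $y_j$ moves to $g$ with probability $(\frac12+e_j)/H$, moves to $b$ with probability $(\frac12-e_j)/H$, and otherwise stays. A rollout at $y_j$ leaves before stopping with probability $\kappa=\gamma/(1+\gamma)\ge1/3$. The starts at $g$ and $b$ average to $1/2$, so

$$\omega(\alpha)=\tfrac12+\kappa\sum_jh_j(\alpha)\,e_j.$$

In MDP 0, all the $e_j$ vanish. In MDP $j$, we set $e_j=10\varepsilon$ and leave the others at zero. By (6.1), an $\varepsilon$-optimal answer in MDP $j$ has $h_j\ge0.8-1/(10\kappa)\ge1/2$. So any answer is correct for at most two values of $j\ge1$.

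Suppose the algorithm makes $\tau$ calls in expectation in MDP 0. In that run, fewer than 8 indices $j$ have probability above $1/4$ that the answer is correct for MDP $j$. Fewer than $M/2$ targets receive more than $2\tau/M$ calls in expectation. For large $n$ and $H$ we have $M\ge16$, so some $j$ is in neither group.

MDPs 0 and $j$ differ only at $y_j$, where one call has divergence at most $400\varepsilon^2/H$. Lemma 2.1 gives

$$\frac{2\tau}M\cdot\frac{400\varepsilon^2}H\ge\frac12,$$

which is (c).

Finally, let $k=1$. From any state before the targets, $\pi_0$ never exits the sorter. Its value there is the background reward, which is 0 in (a) and (b) and $1/2$ in (c). Every target has at least that value, so action 1 has nonnegative advantage at those states. At all other states the two actions coincide. Thus $\pi_1$ is greedy. □

## 7. Discussion

(1) The results concern the best mixture. Merely improving on the current policy is cheaper, and the small step of [1, 2] does so at a cost independent of $n$ when the policy advantage is large. Theorem 6.1(b) shows how little one peak says about the rest of the line, even for a greedy candidate.

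(2) The proof of Lemma 4.3 also applies to a segment in the parameters of a Gibbs table-lookup policy. If the displacement is $v(s,a)$, replace $|\sigma|$ by $\sum_sv(s,\sigma(s))$. Then (4.2) bounds the total variation of $\omega$ on the segment by $\big(\sum_s[\max_av(s,a)-\min_av(s,a)]\big)^{1/2}$, for every discount.

(3) Three gaps remain. The upper bounds carry a factor $\log(H/\varepsilon)$. The lower bound for $k=2$ loses a factor of at most $\log^4n$. For $k=1$, $n<H$ and $\varepsilon>n^{-1/4}$, we do not know whether the additive term of order $nH\log(H/\varepsilon)$ in Theorem 5.2 can be removed.
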